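# Generic Finite-Time Blow-up in Obstacle Avoidance Problems on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The necessary conditions of the variational obstacle avoidance problem form a fourth-order equation, whose solutions are called modified Riemannian cubics. We show that on every closed manifold of dimension at least two, and for every smooth potential, these curves generically reach infinite speed in finite time. The pairs of a metric and an initial condition for which this happens contain an open and dense set, where metrics carry the $C^2$ topology. The result covers ordinary Riemannian cubics and requires no curvature assumption. We also obtain blow-up for every rigid body with distinct moments of inertia, and after $C^\infty$-small conformal changes of any compact homogeneous space.

## 1. Introduction

Riemannian cubics are the critical points of the total squared covariant acceleration. Since [13, 8] they have been a standard tool for interpolating positions and velocities on manifolds. Adding an artificial potential to the action makes minimizers stay away from obstacles [2, 3]. Goodman and Colombo [9] reduced the resulting necessary conditions on Lie groups and homogeneous spaces, so that trajectories could be produced cheaply by numerical integration. They treated sufficient conditions in [10].

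Integrating these equations, for instance inside a shooting method, presupposes that the solution lasts until the final time. Geodesics of a closed manifold always do, but the energy of a cubic is indefinite and does not bound its speed. The closest earlier work is by Pauley and Noakes [14]. They proved that Riemannian cubics extend indefinitely on complete locally symmetric spaces of non-negative curvature, and that there are always exceptions in strictly negative curvature. This suggests that blow-up is caused by negative curvature. We know of no published example in positive curvature, and of no result for generic metrics. We show that blow-up is the generic behavior on every closed manifold of dimension at least two, and that no smooth potential prevents it.

Our contributions are the following. (i) Theorem 2.2 shows that any metric and any initial condition can be perturbed so that the modified cubic blows up stably. The change of metric is conformal and $C^2$-small. (ii) Corollary 2.3 deduces that blow-up is generic. In particular, it occurs on open sets of initial conditions for metrics arbitrarily close to a round sphere or a flat torus. (iii) Proposition 2.4 gives self-similar blow-up, with no perturbation, for every rigid body with distinct moments of inertia. (iv) Proposition 4.6 shows that on compact homogeneous spaces a $C^\infty$-small perturbation suffices to produce a blow-up solution.

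The proof treats a small change of curvature along the curve as a control, and it borrows four ideas. Recurrence is used to reverse time in a control system, as by Lobry [12]. Minimal invariant sets are used as in the theory of control sets [5]. The metric is perturbed in thin tubes, as is done for geodesic flows [11, 6]. Finally, a periodic orbit is stabilized by a fourth-order version of the strong focusing principle of accelerator physics [7].

Section 2 states the main theorem and reduces the equations by scaling. Section 3 uses small controls to steer a cubic to high speed and then toward a closed trajectory. Section 4 replaces the controls by changes of the metric, makes the closed trajectory attracting, and completes the proof.

## 2. Modified Cubics on Riemannian Manifolds

Let $Q$ be a closed connected manifold of dimension $n\ge2$, with metric $g=\langle\cdot,\cdot\rangle$ and potential $V:Q\to\mathbb R$. Both are smooth unless stated otherwise. We write $D_t$ for the covariant derivative along a curve, and $R(X,Y)=\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]}$.

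By [2], the critical points of $\int\big(\frac12|D_t\dot q|^2+V(q)\big)dt$, with positions and velocities fixed at the ends, are the solutions of

$$\dot q=v,\qquad D_tv=a,\qquad D_ta=j,\qquad D_tj=-R(a,v)v-\operatorname{grad}V. \tag{2.1}$$

The state $x=(q,v,a,j)$ belongs to $\mathcal E=TQ\oplus TQ\oplus TQ$. The system also makes sense for $C^2$ metrics and $C^1$ potentials, although its solutions need not then be unique.

**Definition 2.1.** The triple $(g,V,x)$ *blows up stably* if there are constants $0<c_1<c_2$ with the following property. For all $(g',V',x')$ in some $C^2\times C^1\times\mathcal E$ neighborhood of $(g,V,x)$, every maximal solution of (2.1) has a finite forward existence time $t_*$, and

$$\frac{c_1}{t_*-t}\le|\dot q(t)|\le\frac{c_2}{t_*-t}\qquad\text{for $t$ near $t_*$.}$$

**Theorem 2.2.** *Let $g$ be any metric and $V$ any potential on $Q$. Let $O\subset\mathcal E$ be non-empty and open, and let $\varepsilon>0$. Then there are $f\in C^\infty(Q)$ with $\|f\|_{C^2}<\varepsilon$ and $x\in O$ such that $(e^{2f}g,V,x)$ blows up stably.*

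**Corollary 2.3.** *Let $\mathcal M$ be the space of smooth metrics on $Q$ with the $C^2$ topology.*

1. *For each $V$, there is an open and dense subset of $\mathcal M\times\mathcal E$ on which the modified cubic blows up in finite time, both forward and backward.*
2. *There is an open and dense set of $g\in\mathcal M$ such that, for every $V$ and every $t_0>0$, a non-empty open set of initial conditions blows up before time $t_0$.*
3. *For each $V$, there is a residual set in the Baire space of $C^2$ metrics for which an open and dense set of initial conditions blows up in finite time.*

The exceptional sets cannot be dropped. On a flat torus $D_tj$ is bounded, so every solution is global.

We will use the standard formula for the curvature $\tilde R$ of $e^{2f}g$. Let $T$ be a $g$-unit vector, let $\Pi$ be the orthogonal projection onto $T^\perp$, and let $X\perp T$. Then

$$\tilde R(X,T)T=R(X,T)T-\Pi\operatorname{Hess}f(X)-\operatorname{Hess}f(T,T)X+df(X)\,\Pi\operatorname{grad}f-|\Pi\operatorname{grad}f|^2X. \tag{2.2}$$

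### 2.1. Reduction by scaling

Embed the vector bundle $TQ$ isometrically in $Q\times\mathbb R^N$. For $v\ne0$, let $\Pi$ project $\mathbb R^N$ orthogonally onto $v^\perp\cap T_qQ$. A *control* is a piecewise smooth curve $S$ of symmetric $N\times N$ matrices. The controlled system is (2.1) with its last equation replaced by

$$D_tj=-R(a,v)v-\operatorname{grad}V+|v|^2\,\Pi S\Pi a. \tag{2.3}$$

The new term extends as a $C^1$ function across $v=0$. It is orthogonal to $v$, so the energy (see [4] for $V=0$)

$$H=\tfrac12|a|^2-\langle j,v\rangle-V(q)$$

is conserved for every control. With $\rho=|v|$, it follows that

$$\frac d{dt}\langle v,a\rangle=\tfrac32|a|^2-(H+V),\qquad \rho\ddot\rho=\tfrac12\dot\rho^2+\tfrac32|\Pi a|^2-(H+V). \tag{2.4}$$

Where $v\neq0$, write

$$v=\rho T,\qquad a=\rho^2(\lambda T+\kappa),\qquad j=\rho^3(\beta T+\nu),\qquad z=\rho^{-4},$$

with $\kappa,\nu\perp T$. Then $\kappa$ is the curvature vector of the curve, and

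$$\beta=\tfrac12(\lambda^2+|\kappa|^2)-z(H+V).$$

A prime denotes differentiation in arclength $s$, using the normal connection on normal fields. The controlled system becomes

$$
\begin{aligned}
q'&=T,\qquad D_sT=\kappa,\qquad \kappa'=\nu-3\lambda\kappa,\\
\nu'&=-3\lambda\nu-\beta\kappa-R(\kappa,T)T-z\,\Pi\operatorname{grad}V+\Pi S\kappa,\\
\lambda'&=\tfrac32(|\kappa|^2-\lambda^2)-z(H+V),\qquad z'=-4\lambda z.
\end{aligned}\tag{2.5}
$$

The variable $y=(q,T,\kappa,\nu,\lambda)$ ranges over a manifold $\mathcal N$ of dimension $4n-2$, and $(y,z,H)$ are coordinates on $\{v\ne0\}$. We abbreviate $p=(\kappa,\nu)$.

Setting $z=0$ in (2.5) gives the *limit system* on $\mathcal N$, which involves neither $V$ nor $H$. Each of its solutions yields a solution of (2.3) with $V=0$ and $H=0$, through $\rho=\exp\int\lambda\,ds$ and $dt=ds/\rho$. In all cases

$$\frac d{dt}\frac1\rho=-\lambda, \tag{2.6}$$

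so a positive lower bound on $\lambda$ forces blow-up. For $S=0$ the limit system can be written as

$$\kappa''+6\lambda\kappa'+5(\lambda^2+|\kappa|^2)\kappa+R(\kappa,T)T=0,\qquad \lambda'=\tfrac32(|\kappa|^2-\lambda^2). \tag{2.7}$$

To compare two metrics, we identify their spaces $\mathcal N$ through the positive symmetric bundle isometry between them. Then $C^2$-close metrics give vector fields (2.5) that are uniformly close on compact sets.

### 2.2. Example 1: The rigid body on SO(3)

In this example the scaling symmetry alone produces blow-up.

**Proposition 2.4.** *A rigid body with three distinct principal moments of inertia has a Riemannian cubic with body velocity $\xi_0/(t_*-t)$, for some $\xi_0\ne0$.*

*Proof.* In orthonormal principal coordinates on $\mathfrak{so}(3)$, the covariant acceleration is $\eta=\dot\xi-B(\xi)$, where

$$B(\xi)=(J_1J_2J_3)^{-1/2}\big((J_2-J_3)\xi_2\xi_3,\ (J_3-J_1)\xi_3\xi_1,\ (J_1-J_2)\xi_1\xi_2\big).$$

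If $\dot\eta=-DB(\xi)^{\mathsf T}\eta$, then $\xi$ is critical for $\int|\eta|^2dt$ under all compactly supported variations, so the reconstructed curve is a cubic.

Since $\langle B(\xi),\xi\rangle=0$, we have $DB(\xi)^{\mathsf T}\xi=-B(\xi)$. Thus $\xi_0/(t_*-t)$ is a solution provided that $2\xi_0-3B-DB^{\mathsf T}B=0$ at $\xi_0$. Put $\xi_0=r\theta$ with $|\theta|=1$ and $r>0$. The radial part of this equation is $r|B(\theta)|=1$. Its tangential part then says that $\theta$ is a zero of the vector field

$$\operatorname{grad}_{S^2}\tfrac12|B|^2+3|B|B.$$

The zeros of $B$ on $S^2$ are the six points $\pm e_i$. Each is a non-degenerate minimum of $|B|^2$, and hence a zero of index $+1$ of this field. Since $\chi(S^2)=2$, the Poincaré–Hopf theorem provides another zero, at which $B\ne0$. ∎

## 3. The Curvature as a Control

Fix $0<\varepsilon<1$ and a non-empty, relatively compact open set $O\subset\mathcal E$. A control is *admissible* if $0<S<\varepsilon I$. Let $\mathcal A$ be the set of states reached from $O$ by admissible controls at times $t\ge0$. It is open and forward invariant. Choose $H_0$ such that $|H|+\max|V|\le H_0$ on $O$, and hence on $\mathcal A$.

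### 3.1. Steering to infinite speed

**Lemma 3.1.** *There are constants $c,C$ such that, on $\mathcal A$,*

$$\dot\rho\ge-c\ \text{ where }\rho>0,\qquad |a|\le C(1+\rho)^2,\qquad |j|\le C(1+\rho)^3.$$

*Proof.* Choose $c>\sup_O|a|$ with $c^2>2H_0$. Near a zero of $v$ we have $|a|^2=2(H+V)+2\langle j,v\rangle<c^2$. So the inequality $\dot\rho>-c$ could first fail only at a moment when $\rho>0$, $\dot\rho=-c$ and $\ddot\rho\le0$. This contradicts (2.4).

Fix $t$ and put $M=1+c+\rho(t)$. Then $\rho\le M$ on $[\max(0,t-1/M),t]$. In a parallel frame, $w(\sigma)=v(t+\sigma/M)/M$ satisfies $|w|\le1$ and $|w'''|\le C(1+|w'|)$ on the corresponding interval.

If $t\ge1/M$, that interval has length one. The interpolation inequality

$$\|w'\|_\infty+\|w''\|_\infty\le\delta\|w'''\|_\infty+C_\delta\|w\|_\infty,$$

with $\delta$ small, then bounds $w'$ and $w''$. If $t<1/M$, Gronwall's inequality bounds them from the initial data in $O$. Finally, $a=M^2w'$ and $j=M^3w''$. ∎

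Thus $y$ stays in a compact subset of $\mathcal N$ on $\mathcal A\cap\{\rho\ge1\}$. Let $\Lambda$ be a positive upper bound for $\lambda$ there.

A fast cubic can escape blow-up by becoming almost geodesic, that is, by having $p\to0$. The next lemma shows that small controls can always counteract this.

**Lemma 3.2.** *There are $\delta\in(0,1)$ and $L>0$ such that any state with*

$$0<|p|\le\delta,\qquad 0\le z\le\delta|p|,\qquad -\delta\le\lambda\le\Lambda,\qquad |H|\le H_0$$

*can be steered by an admissible control, in arclength at most $L$, to a state where $|p|$ has at least doubled.*

*Proof.* Otherwise take counterexamples with $\delta_k\to0$ and $L_k\to\infty$. Divide the equations for $p$ by its initial norm and pass to a subsequence. For any fixed control, the solutions converge on bounded intervals. In the limit, $q$ is a geodesic, $\lambda=\lambda_0/w$ with $w(s)=1+\frac32\lambda_0s$ and $\lambda_0\ge0$, and

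$$\kappa'=\nu-3\lambda\kappa,\qquad \nu'=-3\lambda\nu-\tfrac12\lambda^2\kappa-R(\kappa,T)T+\Pi S\kappa,\qquad |p(0)|=1.$$

It suffices to find an admissible control for which $|p|$ exceeds $2$ in this linear system.

Put $U=w^2\kappa$ and $S=\frac\varepsilon2I+S_1$. Then $(U,U')=w^2p$. In a parallel frame,

$$U''+P(s)U=\Pi S_1U,$$

where $P$ is symmetric and bounded on $[0,\infty)$. Write $\hat U=(U,U')$, and similarly for other fields.

Fix a positive integer $\ell$. The flow of $Y''+PY=0$ has determinant one, so some solution has $|\hat Y(\ell)|\le|\hat Y(0)|=1$. Choose its sign so that the Wronskian $W=\langle U',Y\rangle-\langle U,Y'\rangle$ has $W(0)\ge0$. The zeros of $Y$ are isolated, and we let $U$ solve

$$U''+PU=\frac\varepsilon4\,|U|\,\frac Y{|Y|}.$$

This corresponds to a measurable $S_1$ of norm at most $\varepsilon/4$, namely a multiple of a reflection. It gives $W'=\frac\varepsilon4|U||Y|$.

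There is $c_0>0$, depending only on $\sup\|P\|$, such that

$$\int_k^{k+1}|U||Y|\,ds\ge c_0\,|\hat U(k)|\,|\hat Y(k)|\ge c_0W(k).$$

Indeed, normalize $|\hat U(k)|=|\hat Y(k)|=1$. The bounds $|U''|\le C|U|$ and $|Y''|\le C|Y|$ make the family of such pairs precompact in $C^1$. In any limit pair, both functions are non-zero just to the right of $k$.

Consequently

$$|\hat U(\ell)|\ge W(\ell)\ge\frac{c_0\varepsilon}4\Big(1+\frac{c_0\varepsilon}4\Big)^{\ell-1},$$

which exceeds $2w(\ell)^2$ for large $\ell$. It remains to approximate $S_1$ in $L^1$ by a smooth control with the same bound. ∎

Let $\mathcal A_\infty\subset\mathcal N$ be the set of limits of $y$ along sequences in $\mathcal A$ with $\rho\to\infty$. By Lemma 3.1 it is compact, and $\lambda\ge0$ on it because $\lambda=\dot\rho/\rho^2$. By continuous dependence, it is forward invariant under the limit system with any admissible control.

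**Proposition 3.3.** *The set $\mathcal A_\infty$ contains a point with $p\ne0$.*

*Proof.* Suppose not, allowing $\mathcal A_\infty$ to be empty. Then there is $\rho_1\ge1$ such that $|p|\le\delta$ and $\lambda\ge-\delta$ on $\mathcal A\cap\{\rho\ge\rho_1\}$.

*Step 1: $|p|\le Cz$ on $\mathcal A\cap\{\rho\ge1\}$.* Suppose that a state of $\mathcal A$ with very large speed $\rho_*$ has $|p|>z/\delta$. Apply Lemma 3.2 repeatedly, $k=\lceil4\log_2\rho_*\rceil$ times. Since $(\rho^2)'=2\dot\rho\ge-2c$, throughout this process

$$\rho^2\ge\rho_*^2-2cLk\ge\rho_*^2/\sqrt2\ge\rho_1^2.$$

So $z$ never exceeds twice its starting value, and the hypotheses of the lemma persist after each doubling. At the end $|p|\ge2^k\rho_*^{-4}/\delta>\delta$, a contradiction. This proves the claim for large speeds. For the remaining speeds it follows from Lemma 3.1.

*Step 2: $j$ is bounded on $\mathcal A$.* By Lemma 3.1 we may assume $\rho\ge1$. Step 1 gives

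$$|\Pi a|\le C\rho^{-2},\qquad|\Pi j|\le C\rho^{-1}. \tag{3.1}$$

Since $\langle j,T\rangle=\rho^3\beta$, it remains to bound $\lambda^2\rho^3$. If $\lambda\le0$, this is at most $c^2/\rho$. If $\lambda>0$, follow the trajectory back to the last moment at which $\lambda=0$, $\rho=1$ or $t=0$. There $\lambda^2\rho^3$ is uniformly bounded. Afterwards

$$(\lambda^2\rho^3)'=\lambda\rho^3\big(3|\kappa|^2-2z(H+V)\big)\le C\lambda/\rho=-C(1/\rho)',$$

so it increases by at most $C$.

*Step 3: $\mathcal A$ has finite volume.* We use the Riemannian volume on $Q$ and the Euclidean volume on the fibers of $\mathcal E$. The part of $\mathcal A$ with $\rho\le1$ is bounded.

Fix $q$ and $v$ with $\rho\ge1$. By Step 2 and (3.1), the pair $(\Pi a,j)$ lies in a set of volume at most $C\rho^{-3(n-1)}$. Given this pair, the bound on $H$ confines $\langle a,T\rangle^2$ to an interval of length $4H_0$. So $\langle a,T\rangle$ lies in a set of measure at most $4\sqrt{H_0}$. Since $n\ge2$,

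$$\operatorname{vol}\mathcal A\le C+C\int_1^\infty\rho^{\,n-1}\rho^{-3(n-1)}\,d\rho<\infty.$$

*Step 4: reversing time.* Let $X_1,X_2$ be the smooth vector fields on $\mathcal E$ given by the controls $\frac\varepsilon3I$ and $\frac{2\varepsilon}3I$. They preserve volume. Indeed, their horizontal part generates parallel transport along geodesics, and their vertical part is divergence free in each fiber. By Step 2 they are forward complete on $\mathcal A$.

For $t\ge0$, the flow $\phi_t$ of $X_1$ therefore maps $\mathcal A$ onto a subset of $\mathcal A$ of the same finite volume. Such a subset is dense in $\mathcal A$. Any $x\in\overline{\mathcal A}$ is thus a limit of points $\phi_t(x_k)$ with $x_k\in\mathcal A$. Hence $\phi_{-t}(x)\in\overline{\mathcal A}$ whenever it is defined.

The closed set $\overline{\mathcal A}$ is now forward invariant under the local flows of $-X_1$ and $X_2$. By the Lie–Trotter formula, it is forward invariant under $X_2-X_1$. The flow of this field fixes $q,v,a$ and sends

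$$j\mapsto j+\tfrac{\varepsilon t}3\big(|v|^2a-\langle a,v\rangle v\big).$$

Since $\mathcal A$ is open, it contains a state with $v$ and $a$ independent. Hence $j$ is unbounded on $\overline{\mathcal A}$, contradicting Step 2. ∎

### 3.2. Closed trajectories of the limit system

To let the length of a trajectory vary, we parametrize it by $\tau\in[0,1]$ and regard $m=ds/d\tau>0$ as a second control.

**Lemma 3.4.** *Consider a solution of (2.5) with smooth control $(m,S)$ and $p\ne0$ on a compact interval. Fix its initial state, and vary the control smoothly with support in the interior of the interval.*

1. *The first variation of the final value of $(q,T,\kappa,\kappa')$ can be prescribed arbitrarily.*
2. *If $z=0$ and $S>0$, the first variation of the final value of $y$ can be prescribed arbitrarily.*

*Proof.* The zeros of $\kappa$ are isolated, since $\kappa'=\nu\ne0$ there. So the fields $\Pi\,\delta S\,\kappa$ are dense in $L^1$ among all normal fields. The attainable first variations form a finite-dimensional, hence closed, subspace. This subspace is therefore unchanged if we drop the support condition and allow an arbitrary normal input to be added to the equation for $\nu$.

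With such inputs, every variation of the curve $q$ that vanishes near the initial point comes from solutions. One solves the last line of (2.5) along the varied curve, sets $\nu=\kappa'+3\lambda\kappa$, and reads off $m$ and the input. This proves (1).

For (2), it remains to change the final value of $\lambda$ by a normal variation $\xi$ of the curve, supported in the interior. Pass to the time parameter on each varied solution, with the same initial speed. Then $H=V=0$ and $D_tj+R(a,v)v=\rho^4u$, where $u=\Pi S\kappa$ on the original solution. Consider the one-form

$$\Theta=\tfrac13\,d\langle v,a\rangle-\langle a,Dv\rangle+\langle j,dq\rangle.$$

Let $r$ be the variation parameter and $Y=\partial_rq$ at fixed $t$. Using (2.4), $D_rv=D_tY$ and $D_ra=D_t^2Y+R(Y,v)v$, we find

$$\frac d{dt}\Theta(\partial_rx)=\langle a,D_ra\rangle-\langle a,D_t^2Y\rangle+\langle D_tj,Y\rangle=\rho^4\langle u,Y\rangle.$$

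Also $\Theta(\dot x)=-H=0$, so a change of the final time contributes nothing. At the final point $q$ and $T$ are fixed, and the value of $\Theta$ is

$$\tfrac13\delta(\rho^3\lambda)-\rho^2\lambda\,\delta\rho=\tfrac13\rho^3\,\delta\lambda.$$

The normal part of $Y$ is $\xi$. Hence, at the final point,

$$\rho^3\,\delta\lambda=3\int\rho^3\langle\Pi S\kappa,\xi\rangle\,ds.$$

Since $S>0$, we have $\Pi S\kappa\ne0$ wherever $\kappa\ne0$. So the integral can be made non-zero. ∎

**Remark 3.5.** In case (2), choose $4n-2$ variations of the control for which the endpoint map $\mathbb R^{4n-2}\to\mathcal N$ is a local diffeomorphism at $0$. A small change of the initial state, or a bounded and $L^1$-small change of the controls, changes this map slightly in $C^1$. The implicit function theorem then restores the original endpoint by a small correction, which depends continuously on the change. If the vector field is instead replaced by a smooth, uniformly close one, the map changes slightly in $C^0$. A small correction then exists by degree theory.

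**Proposition 3.6.** *There is a point $y_1\in\mathcal A_\infty$ which a smooth admissible control steers back to itself in the limit system. Along this closed trajectory $p\ne0$ and $\lambda>0$.*

*Proof.* In the limit system the equations for $p$ are homogeneous, so $\mathcal A_\infty\cap\{p\ne0\}$ is forward invariant. It is non-empty by Proposition 3.3.

Consider its non-empty, relatively closed subsets that are forward invariant under all admissible controls. By Lemma 3.2 with $z=0$, each of them meets the compact set $\mathcal A_\infty\cap\{|p|\ge\delta\}$. Hence every chain has non-empty intersection, and Zorn's lemma gives a minimal such set $\mathcal C$.

Steer a point $y_0\in\mathcal C$ to some $y_1\in\mathcal C$ by a smooth admissible control. By Remark 3.5, every point near $y_0$ can be steered exactly to $y_1$. By minimality, the set reachable from $y_1$ is dense in $\mathcal C$, so it contains points near $y_0$. This gives a closed trajectory through $y_1$. We smooth its control and close it up again by Remark 3.5.

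The equation $\lambda'=\frac32(|\kappa|^2-\lambda^2)$ shows that $\lambda\not\equiv0$, and that $\lambda$ stays positive once it is positive. Since $\lambda$ is periodic and non-negative, it is positive throughout. ∎

## 4. Stable Blow-up under Conformal Perturbations

### 4.1. Realizing controls by metrics

A metric cannot act differently on two passages through the same point. We therefore first switch the control off at crossings.

**Lemma 4.1.** *Consider a solution of (2.5) on $[0,1]$ with smooth control $(m,S)$ and $p\ne0$. Let $\Gamma$ be empty, or an immersed closed curve that misses $q(0)$. Then there are arbitrarily close solutions, with the same initial state and smooth controls $(\tilde m,\chi\tilde S)$, such that:*

1. *$(\tilde m,\tilde S)$ is uniformly as close to $(m,S)$ as desired, and $0\le\chi\le1$;*
2. *the new curve meets itself or $\Gamma$ at only finitely many parameter values;*
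3. *$\chi$ vanishes near these values and near $0$ and $1$.*

*If $\Gamma$ is empty and the given solution is a closed trajectory of the limit system with admissible control, the new solution can be taken closed.*

*Proof.* In the closed case we identify $0$ with $1$. Nearby solutions are uniformly immersed, so the two parameters of a self-intersection stay a definite distance apart.

Let $q(\tau)=q(\tau')$ with $\tau<\tau'$. Lemma 3.4(1) on $[\tau,\tau']$ moves $q(\tau')$ in any direction while fixing $q(\tau)$. In the closed case take $\tau'<1$. Use Lemma 3.4(2) just before $\tau'$ to move $q(\tau')$, and again just after $\tau'$ to cancel the first variation of the state. Points on $\Gamma$ can likewise be moved in any direction.

By compactness, there is a finite-dimensional family of controls for which the evaluation maps are transverse to the diagonal and to $\Gamma$. This remains true when a curve parameter is frozen at $0$ or $1$. In the closed case, Remark 3.5 lets us take a family of closed solutions.

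By Sard's theorem, an arbitrarily close member of the family has only transverse intersections, none of them at the endpoints. If $n\ge3$, it has none at all. List their parameter values as a vector $\boldsymbol\tau^0\in\mathbb R^k$.

For $\boldsymbol\tau$ in a small closed ball about $\boldsymbol\tau^0$, choose a cutoff $\chi_{\boldsymbol\tau,r}$ depending continuously on $\boldsymbol\tau$. It is to vanish within distance $r$ of $0,1,\tau_1,\dots,\tau_k$, and to equal one beyond distance $2r$. Multiply $S$ by it. In the closed case, also apply the correction of Remark 3.5, with its $S$-part multiplied by the same cutoff.

As $r\to0$, the controls converge in $L^1$ and the curves converge in $C^1$, uniformly in $\boldsymbol\tau$. So the intersections persist and no new ones appear. Their parameters $\Psi_r(\boldsymbol\tau)$ are continuous in $\boldsymbol\tau$ and tend uniformly to $\boldsymbol\tau^0$. For small $r$, Brouwer's theorem gives a fixed point of $\Psi_r$. The corresponding control has the required properties. ∎

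Fix a smooth function $\omega:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$.

**Lemma 4.2.** *Consider a solution of (2.5) whose control $S$ is smooth and vanishes near the endpoints and near all self-intersections. For every $\eta>0$, it is an uncontrolled solution for a metric $e^{2f}g$ with the following properties:*

1. *$f$ and $df$ vanish along the curve, and $\|f\|_{C^1}<\eta$;*
2. *$f$ is supported in an arbitrarily thin tube about $q(\operatorname{supp}S)$;*
3. *on the normal disc at $q(s)$ we have $|\operatorname{Hess}f|\le C_0\|S(s)\|+\eta$, where $C_0$ depends only on $n$.*

*Proof.* The set $q(\operatorname{supp}S)$ lies in finitely many disjoint embedded arcs, whose thin tubes miss the rest of the curve. For $\xi\perp T(s)$, put

$$f(\exp_{q(s)}\xi)=\tfrac12\langle S(s)\xi,\xi\rangle\,\omega(|\xi|/r).$$

The estimates hold for small $r$. Along the curve, the metric and the connection are unchanged. Moreover, $\operatorname{Hess}f=\Pi S\Pi$ there. By (2.2),

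$$-\tilde R(\kappa,T)T=-R(\kappa,T)T+\Pi S\kappa.$$

This is the required equation. ∎

### 4.2. Making a periodic orbit attracting

The third derivatives of the metric enter the linearization of (2.7), and a $C^2$-small perturbation can make them large. We use them as strong lenses of alternating sign.

**Lemma 4.3.** *There is a smooth $2$-periodic function $k$ such that the monodromy matrix $\mathsf M$ of $\zeta''''+k\zeta=0$ has four distinct eigenvalues on the unit circle.*

*Proof.* First take $k=-6\sum_{i\in\mathbb Z}c_i\delta_i$, with $c_i=-\frac54$ for even $i$ and $c_i=\frac{11}{12}$ for odd $i$. The solutions are cubic splines whose third derivative jumps by $6c_i\zeta_i$ at $i$, where $\zeta_i=\zeta(i)$. The fourth-difference identity for cubic splines gives

$$\zeta_{i-2}-4\zeta_{i-1}+6\zeta_i-4\zeta_{i+1}+\zeta_{i+2}=c_{i-1}\zeta_{i-1}+4c_i\zeta_i+c_{i+1}\zeta_{i+1}.$$

A solution with all $\zeta_i=0$ has no jumps, so it is a polynomial and vanishes. Sampling is therefore an isomorphism onto the four-dimensional solution space of this recurrence.

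Seek $\zeta_i$ as $e^{\sqrt{-1}\,i\theta}$ times a $2$-periodic sequence. With $X=4\cos^2\theta$, a non-zero solution exists when

$$(X+4-4c_0)(X+4-4c_1)=(4+c_0)(4+c_1)X,$$

that is, when $X^2-\frac{67}{16}X+3=0$. This polynomial is positive at $0$ and $4$ and negative at $2$. Its two roots in $(0,4)$ give four distinct multipliers $e^{\pm2\sqrt{-1}\,\theta}$.

Now replace the point masses by narrow smooth bumps. The monodromy changes slightly. It is symplectic because the equation is formally self-adjoint, so its spectrum is invariant under $\mu\mapsto1/\bar\mu$. Simple eigenvalues therefore remain on the unit circle. ∎

**Proposition 4.4.** *Suppose that the uncontrolled limit system has a periodic orbit with $p\ne0$ and $\lambda>0$, whose projection to $Q$ has finitely many self-intersections. Then there are arbitrarily $C^2$-small smooth functions $f$, with vanishing $2$-jet along the projection, such that for $e^{2f}g$ the linearized return map of this orbit has spectral radius less than one.*

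*Proof.* Let $\ell$ be the length of the closed curve. Use a parallel normal frame on $[0,\ell]$, and describe nearby curves by their normal displacement $\xi(s)\in\mathbb R^{n-1}$. Let $\mu$ be the variation of $\lambda$.

The normal variation of $\kappa$ is $\xi''+\langle\kappa,\xi\rangle\kappa+R(\xi,T)T$. Commuting the variation with an arclength derivative introduces only $\xi$ and $\xi'$. So the linearization of (2.7) has the form

$$
\begin{aligned}
\xi''''+6\lambda\xi'''&=B_2\xi''+B_1\xi'+B_0\xi+b\mu,\\
\mu'&=-3\lambda\mu+3\langle\kappa,\xi''\rangle+\langle b_0,\xi\rangle,
\end{aligned}\tag{4.1}
$$

with smooth coefficients.

Let $K(s)$ be a smooth function that vanishes near $0$ and $\ell$, near the zeros of $\kappa$, and near the self-intersections. With $e=\kappa/|\kappa|$, put

$$f(\exp_{q(s)}\xi)=-\frac{K}{|\kappa|}\Big(\tfrac12\langle e,\xi\rangle|\xi|^2-\tfrac13\langle e,\xi\rangle^3\Big)\omega(|\xi|/r).$$

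For fixed $K$ we have $\|f\|_{C^2}=O(r)$, and the orbit is unchanged. Since $f$ and $df$ are $O(|\xi|^2)$, only the Hessian terms in (2.2) affect the linearization. Moreover, $\operatorname{Hess}f(T,T)=O(|\xi|^2)$. Near the curve, the derivative of $f$ in the direction $\kappa$ is $-\frac12K|\xi|^2$. The sole effect of $f$ on (4.1) is thus to add $-K\xi$ to the right side of its first equation.

The linearized return map depends continuously on $K\in L^1$. We may therefore ignore the vanishing conditions when choosing $K$, and impose them afterwards by a cutoff. Take

$$K(s)=h^{-4}k(s/h),\qquad h=\ell/(2M),$$

with $k$ from Lemma 4.3 and $M$ a large integer.

Let $\rho(s)=\exp\int_0^s\lambda$, so that $\rho(\ell)>1$. Substitute

$$\xi=\rho^{-3/2}\zeta,\qquad \mu=\rho^{-3/2}\big(\vartheta+3\langle\kappa,\zeta'\rangle\big).$$

This removes the third derivative from the first equation and the second derivative from the second:

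$$\zeta''''+K\zeta=O(|\zeta|+|\zeta'|+|\zeta''|+|\vartheta|),\qquad \vartheta'+\tfrac32\lambda\vartheta=O(|\zeta|+|\zeta'|).$$

The right sides are linear, with coefficients independent of $h$. In the variables

$$Z=(\zeta,\ h\zeta',\ h^2\zeta'',\ h^3\zeta''',\ h^2\vartheta),$$

they contribute $O(h)|Z|$ to $Z'$. Without them, the propagators on $[0,\ell]$ are bounded uniformly in $h$, because all integer powers of $\mathsf M$ are bounded. By Gronwall's inequality, the transfer matrix for $Z$ over $[0,\ell]$ is

$$\operatorname{diag}\big(\mathsf M^M\otimes I,\ \rho(\ell)^{-3/2}\big)+O(h).$$

Now $(\xi,h\xi',h^2\xi'',h^3\xi''',h^2\mu)=\rho^{-3/2}(I+O(h))Z$. In these variables the linearized return map is therefore

$$\operatorname{diag}\big(\rho(\ell)^{-3/2}\,\mathsf M^M\otimes\mathsf O,\ \rho(\ell)^{-3}\big)+O(h),$$

where $\mathsf O$ is the orthogonal holonomy of the normal bundle. Use an $\mathsf M$-invariant inner product on $\mathbb R^4$. The norm of this map is then at most $\rho(\ell)^{-3/2}+O(h)$, which is less than one for small $h$.

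Fix such an $h$, then cut off $K$, and finally let $r$ be small. ∎

**Lemma 4.5.** *Let $\mathcal O$ be a periodic orbit of the uncontrolled limit system of a metric $g_1$. Assume that $\lambda>0$ on it and that its linearized return map has spectral radius less than one. Then $\mathcal O$ has arbitrarily small compact neighborhoods $\mathcal T$, each with a constant $\eta>0$, such that the following holds.*

*Let $g'$ be a $C^2$ metric whose $2$-jet is $\eta$-close to that of $g_1$ on the projection of $\mathcal T$ to $Q$, and let $V'$ be a $C^1$ potential. Suppose that a solution of (2.1) for $g',V'$ satisfies*

$$y\in\operatorname{int}\mathcal T,\qquad z\big(|H|+\|V'\|_{C^1}\big)<\eta \tag{4.2}$$

*at some moment. Then $y$ remains in $\mathcal T$, and the solution blows up at the rate in Definition 2.1, with constants depending only on $\mathcal T$. If $g'=g_1$, then $y$ converges to $\mathcal O$.*

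*Proof.* The orbit has a smooth local Lyapunov function, which vanishes exactly on $\mathcal O$ and has negative derivative along the flow elsewhere. Let $\mathcal T$ be a small sublevel set, on which $0<\lambda_-<\lambda<\lambda_+$.

For small $\eta$, the vector field (2.5) of $g',V'$ is uniformly close to the limit field of $g_1$ on $\mathcal T$. So it points strictly inward on $\partial\mathcal T$. Since $z$ decreases while $y\in\mathcal T$, the solution stays in $\mathcal T$ for all later $s$, and $\rho\to\infty$. By (2.6), the remaining time is finite and

$$\lambda_-(t_*-t)\le1/\rho\le\lambda_+(t_*-t).$$

If $g'=g_1$, the perturbation of the limit field tends to zero with $z$. Hence the Lyapunov function tends to zero. ∎

We call such a set $\mathcal T$ a *trap*.

### 4.3. Proof of the main results

*Proof of Theorem 2.2.* We may assume that $O$ is relatively compact and $\varepsilon$ is small. It is enough to achieve $\|f\|_{C^2}\le C\varepsilon$ with $C$ independent of $\varepsilon$. Take $y_1$ and its closed trajectory from Proposition 3.6.

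We use the following consequence of (2.2). Suppose that $\|f\|_{C^2}\le1$, and replace a control $S$ for $g$ by the feedback control

$$S-\operatorname{Hess}f-\operatorname{Hess}f(T,T)\,I \tag{4.3}$$

for $e^{2f}g$. Then the two vector fields (2.5) differ by $O(\|f\|_{C^1})$ on compact sets.

*Step 1: one lap.* Apply (4.3) and the degree argument of Remark 3.5 to the closed trajectory. We obtain $\eta_0>0$ and $\theta<1$ with the following property. Suppose that

$$\|f\|_{C^2}\le1,\quad \|f\|_{C^1}<\eta_0,\quad \operatorname{dist}(y,y_1)<\eta_0,\quad 0<z<\eta_0,\quad |H|\le H_0+1.$$

Then, in the system of $e^{2f}g$, the state $(y,z)$ can be steered exactly to a state $(y_1,\bar z)$. The control has norm at most $\varepsilon+2\|f\|_{C^2}$, and $p\ne0$ along the way. Moreover $\bar z\le\theta z$, because $z'=-4\lambda z$ and $\lambda>0$ on the closed trajectory.

*Step 2: the approach.* Since $y_1\in\mathcal A_\infty$, an admissible control for $g$ steers some $x\in O$ to a state with $\operatorname{dist}(y,y_1)<\eta_0$ and $z<\eta_0$.

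The sets $\{v=0\}$ and $\{v\ne0,\ p=0\}$ have codimensions $n$ and $2n-2$, both at least two. For the fixed control, the initial conditions whose trajectories meet these sets therefore have measure zero. After moving $x$ slightly, we have $v\ne0$ and $p\ne0$ along the whole approach.

*Step 3: the attractor.* Apply Lemmas 4.1 and 4.2 to the closed trajectory, and then Proposition 4.4. We obtain a metric $g_1=e^{2f_1}g$ whose uncontrolled limit system has a periodic orbit $\mathcal O$ through $y_1$ as in Lemma 4.5. Here $\|f_1\|_{C^2}\le C\varepsilon$, while $\|f_1\|_{C^1}$ is as small as we wish.

Choose $\|f_1\|_{C^1}$ so small that Step 1 applies, and that the approach of Step 2 persists for $g_1$ with the control (4.3). Let $\Gamma$ be the projection of $\mathcal O$ to $Q$. From now on we work with $g_1$.

*Step 4: entering a trap.* Fix a trap $\mathcal T_0$ on which $p\ne0$. Follow the approach, and then repeat Step 1. After finitely many laps, condition (4.2) holds for $\mathcal T_0$ and $V$. The control used has norm at most $C\varepsilon$, and $p\ne0$ throughout.

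Condition (4.2) is open. So we may smooth the control and move $x$ within $O$ to ensure $q(0)\notin\Gamma$. By Lemma 4.1 we may also assume that the control $S$ vanishes near the final time, and that the compact set $q(\operatorname{supp}S)$ misses $\Gamma$.

Choose a second trap $\mathcal T$ whose projection misses $q(\operatorname{supp}S)$. Prolong the trajectory with zero control. By Lemma 4.5 it stays in $\mathcal T_0$ and converges to $\mathcal O$, with $z\to0$. Stop it once (4.2) holds for $\mathcal T$.

*Step 5: removing the control.* Apply Lemma 4.1 to the prolonged trajectory, now with $\Gamma$ empty and a very small tolerance. Its final state still satisfies (4.2) for $\mathcal T$. Whenever the new curve is near the projection of $\mathcal T$, the parameter lies outside $\operatorname{supp}S$. The new control is therefore as small as we wish at those moments.

Lemma 4.2 now gives $g_2=e^{2f_2}g_1$ with $\|f_2\|_{C^2}\le C\varepsilon$. Its local estimate makes the $2$-jet of $g_2$ arbitrarily close to that of $g_1$ on the projection of $\mathcal T$. The uncontrolled solution of $(g_2,V,x)$ follows the constructed trajectory, so it reaches (4.2).

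Finally, let $(g',V',x')$ be close to $(g_2,V,x)$. The vector field (2.1) of $g',V'$ is locally uniformly close to the smooth field of $g_2,V$. By Gronwall's inequality, every solution from $x'$ stays close to the constructed trajectory over its finite time interval. It therefore also reaches (4.2), and Lemma 4.5 applies. Thus $f=f_1+f_2$ has the required properties. ∎

*Proof of Corollary 2.3.* The set of pairs $(g,x)$ that blow up stably is open by definition, and dense by Theorem 2.2. So is its image under the time reversal $(q,v,a,j)\mapsto(q,-v,a,-j)$. Their intersection proves (1).

By Step 3, the metrics $g_1$ admitting a trap are dense. Lemma 4.5 applies on a $C^2$ neighborhood of each of them, and this neighborhood does not depend on the potential. Given $V$ and $t_0$, consider the states with $y\in\operatorname{int}\mathcal T$, $|H|<1$ and $z$ sufficiently small. They form an open subset of $\mathcal E$, and they blow up within time $z^{1/4}/\lambda_-<t_0$. This proves (2).

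For (3), take a countable base $\{O_i\}$ of $\mathcal E$. Smooth metrics are dense among $C^2$ metrics. So for each $i$, Theorem 2.2 gives an open and dense set of $C^2$ metrics for which a non-empty open subset of $O_i$ blows up. Intersect these sets over $i$. ∎

### 4.4. Example 2: Compact homogeneous spaces

On the compact homogeneous spaces considered in [9], such as $\mathrm{SO}(3)$ and $S^2$, global existence is lost under perturbations that are small in every derivative.

**Proposition 4.6.** *Let $(Q,g)$ be a compact Riemannian homogeneous space of dimension at least two. There are smooth functions $f$, arbitrarily small in $C^\infty$, such that $e^{2f}g$ has a Riemannian cubic which traverses a simple closed curve infinitely often in finite time.*

*Proof.* By the Lyusternik–Fet theorem there is a prime closed geodesic $\gamma$, say of length $\ell$. Killing fields span each tangent space and have constant inner product with $\gamma'$. Hence $\gamma(s)$ determines $\gamma'(s)$, and $\gamma$ is simple. A Killing field that is non-zero and normal at $\gamma(0)$ restricts to a periodic normal Jacobi field $Y\not\equiv0$.

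Let $b$ be a smooth periodic function of mean one, supported where $Y\ne0$. For small $\delta>0$, consider

$$\psi'=\delta(\alpha b-3l),\qquad l'=\tfrac32\delta\big(e^{2\psi}|Y|^2-l^2\big),\qquad \psi(0)=0,\quad l(0)=l_0.$$

The map $(\alpha,l_0)\mapsto(\delta\ell)^{-1}\big(\psi(\ell),\,l(\ell)-l_0\big)$ extends smoothly to $\delta=0$. There it equals

$$\big(\alpha-3l_0,\ \tfrac32(\overline{|Y|^2}-l_0^2)\big),$$

where the bar denotes the mean. This map has a non-degenerate zero with $l_0>0$. The implicit function theorem therefore gives periodic solutions with $l>0$ for small $\delta$.

Set $\kappa=\delta e^\psi Y$, $\lambda=\delta l$ and $\rho=\exp\int_0^s\lambda$. Then $\lambda'=\frac32(|\kappa|^2-\lambda^2)$. The field $U=\rho^3\kappa$ equals $\delta e^\varphi Y$, where $\varphi'=\delta\alpha b$. Hence

$$U''+R(U,T)T=\delta e^\varphi\big((\varphi''+\varphi'^2)Y+2\varphi'Y'\big).$$

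Since $b$ is supported where $Y\ne0$, the right side equals $PU$ for a smooth periodic symmetric operator $P$, which is $O(\delta)$ in every $C^k$.

With $\beta=\frac12(\lambda^2+|\kappa|^2)$, put $S=P+(\beta-|\kappa|^2)I+\kappa\otimes\kappa$. For a fixed small $r$, define

$$f(\exp_{\gamma(s)}\xi)=\big(-\langle\kappa,\xi\rangle+\tfrac12\langle S\xi,\xi\rangle\big)\,\omega(|\xi|/r).$$

Then $f=O(\delta)$ in every $C^k$. For $e^{2f}g$, the curve $\gamma$ keeps its arclength and normal connection, and its curvature vector is $\kappa$. By (2.2),

$$U''+\beta U+\tilde R(U,T)T=0.$$

With $\nu=\rho^{-3}U'$, this is the uncontrolled limit system. We have obtained a periodic orbit with $\lambda>0$, and (2.6) finishes the proof. ∎

## 5. Conclusions

On any closed manifold of dimension at least two, and for any smooth potential, the necessary conditions of the obstacle avoidance problem generically blow up in finite time. At high speed the potential disappears from the reduced equations, and a $C^2$-small change of the metric creates an attracting periodic orbit along which the speed grows geometrically. The result concerns the initial value problem and does not affect the existence of minimizers with prescribed endpoints. It does show that, for an open and dense set of metrics, the shooting map is undefined on an open set of initial conditions, however short the time interval.

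Two questions remain. We have not shown that Theorem 2.2 holds in any topology finer than $C^2$; Proposition 4.6 gives smooth perturbations only for homogeneous spaces, and without stability. Nor do we know whether, for a generic metric, almost every unbounded cubic blows up.
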